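# Uncomputability of Finite-Horizon Nash Equilibria in Two-Player Linear Regulator Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-player general-sum differential games with positive linear dynamics, linear costs and elementwise input bounds. The data are rational, the horizon is finite, and feedback laws are Lipschitz in the state. We construct one plant and one horizon for which it is undecidable, given the costs, whether the feedback Nash equilibrium is unique and whether some equilibrium has isolated switching times. For this plant, no algorithm approximates the cost of some equilibrium within a fixed error on all instances. We also construct a single game that has linear feedback equilibria, none of which has a computable cost-to-go as a function of time. Both results transfer to Markov perfect equilibria of finite turn-based continuous-time Markov games of fixed duration. The proofs show that the coupled equilibrium equations can execute an infinite computation in finite time. These are worst-case results about exact equilibria: strategies with small regret remain computable.

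## I. Introduction

Optimal control of a positive system with linear cost and elementwise input bounds has a linear value function [2], [3]. On a finite horizon, its coefficient vector solves an ordinary differential equation (ODE) with Lipschitz right-hand side. Gurpegui, Tomar and Tanaka [1] carried this Linear Regulator (LR) framework over to general-sum games. Each player then has a cost vector in place of the Riccati matrix of a linear-quadratic game [4], but the coupled ODEs are discontinuous. They proved a verification theorem, proposed a time-stepping method, and asked for a priori conditions for existence, uniqueness and isolated switching.

We show that no algorithmically checkable condition characterizes uniqueness or isolated switching. We also show that no algorithm can return an approximation to an equilibrium on every instance.

LR games are closely related to continuous-time Markov games of fixed duration, whose equilibria Levy [5] described by differential inclusions. The one-player and turn-based zero-sum problems in that setting are well behaved. Optimal strategies switch finitely often [6], [7], and values can be approximated efficiently [8]. With one player, time-bounded reachability is decidable under Schanuel's conjecture [9].

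The lower bounds we know for finite general-sum games are of a different kind. They concern PPAD-hardness of stationary equilibria [10], undecidability of equilibria with payoff constraints and memory in games of infinite duration [11], or noncomputability in learning dynamics [12]. Here the horizon is fixed, and any equilibrium is an acceptable answer.

Several ideas in the proofs are classical. Systems with piecewise-constant derivatives simulate machines [13], and discontinuous systems can do so in bounded time [14], [15]. We use rectified linear maps to execute instructions, as in [16], together with Bennett's history recording and uncomputation [17]. Nonuniqueness excludes computable solutions as in Pour-El and Richards [18]. In those works the dynamics can be designed freely. In an LR game both players share one positive plant, and a player's own switching causes no jump in the derivative of that player's cost vector. Our task is to compute under these restrictions.

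The contributions are as follows. Throughout, feedback laws are Lipschitz in the state.

- **C1.** We realize a class of relay systems exactly as the linear equilibria of two-player LR games, with no terminal or cross costs (Lemma 3). These systems run counter machines in finite time (Lemma 6).
- **C2.** For a fixed plant and horizon, we prove that uniqueness and isolated switching are undecidable, and that equilibrium costs cannot be approximated (Theorem 7 and Corollary 8). Nonlinear equilibria are included.
- **C3.** We give one rational game that has linear equilibria, but none with a computable cost-to-go function (Theorem 9).
- **C4.** We deduce the same statements for finite turn-based Markov games (Corollary 10). We also give a 20-state game in which every equilibrium switches infinitely often (Section V).

### A. Notation

Inequalities, absolute values and positive parts $w_+=\max(w,0)$ are taken entrywise. The all-ones vector is $\mathbf 1$, and $\delta_j$ is the $j$-th unit vector. A matrix is Metzler if its off-diagonal entries are nonnegative. The set-valued sign has $\operatorname{Sign}(0)=[-1,1]$, and $H=(1+\operatorname{Sign})/2$. The symbols $c,\bar c$ denote positive constants that may change from line to line.

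## II. Preliminaries

### A. Counter machines

A counter machine has states $1,\dots,Q$ and finitely many counters with values in $\mathbb N$. Each state carries one of two kinds of instruction:

- increment a counter and move to a given state;
- test a counter, move to a given state if it is zero, and otherwise decrement it and move to another given state.

The input $a$ is placed in the first counter, and the others start at zero. The machine *answers* $+$ when it reaches state $Q$, and $-$ when it reaches state $1$. In these two states it increments a counter and stays put, so every run is infinite.

Counter machines compute all partial computable functions [19]. Fix a machine $\mathcal M$ that, on input $a$, runs the $a$-th sign-valued program on $a$ and answers the opposite sign. Diagonalization gives the following fact.

**(D)** No total computable function $\mathbb N\to\{+,-\}$ agrees with $\mathcal M$ on every input on which $\mathcal M$ answers. In particular, it is undecidable whether $\mathcal M$ answers on a given input.

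A Lipschitz function on an interval is *computable* if an algorithm evaluates it at rational points to any requested accuracy.

### B. Relay systems

**Definition 1.** A *relay system* has variables $y_1,\dots,y_d$ and finitely many relays, each assigned to side 1 or side 2. Relay $k$ has a rational vector $g_k$ supported on its own side and a rational vector $v_k$ supported on the opposite side. A solution is an absolutely continuous function satisfying

$$\dot y_j(\theta)=\sum_k v_{kj}h_{kj}(\theta),\qquad h_{kj}(\theta)\in H\big(g_k^\top y(\theta)\big) \tag{1}$$

almost everywhere, with measurable $h_{kj}$.

We call $g_k^\top y$ the *switching function* of relay $k$. The relay is *on* when this function is positive and *off* when it is negative. When adding variables to a system, we write $h(R)$ for the selection in (1) belonging to a relay $R$. If $y$ is a solution, so is $\rho y(\theta/\rho)$ for every $\rho>0$.

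A solution is *regular* if every switching function has finitely many zeros on compact intervals, and switching functions on opposite sides never vanish at the same time.

**Lemma 1.** *A regular solution on $[0,\bar\theta)$ is the only solution on that interval with its initial value.*

*Proof.* Suppose another solution agrees with it up to a time $\theta^*<\bar\theta$. On one side, say side 2, no switching function vanishes at $\theta^*$. For a short time the side-2 relays therefore have the same states along both solutions, so the side-1 variables agree. The side-1 switching functions then agree and are nonzero almost everywhere, so the side-2 variables agree too. Agreement thus extends beyond $\theta^*$. ∎

## III. Problem Formulation

We use the model of [1] with two players:

$$\dot x=Ax+B_1u_1+B_2u_2,\qquad |u_i|\le E_ix,\qquad C_i=\int_t^T\big(s_i^\top x+r_i^\top u_i\big)\,dt', \tag{2}$$

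where $x(t)\in\mathbb R^n_+$ and $E_i\ge0$.

**Assumption 1.** $A-|B_1|E_1-|B_2|E_2$ is Metzler.

**Assumption 2.** $s_i>E_i^\top|r_i|$ for $i=1,2$.

The first assumption keeps the state nonnegative, and the second keeps the running costs nonnegative. A *rational game* has rational data satisfying both. The *plant* $(A,B_1,B_2,E_1,E_2)$ is *conservative* if $\mathbf 1^\top A=0$ and $\mathbf 1^\top B_i=0$.

We index the scalar inputs of player $i$ by $k\in\mathcal I_i$. Input $k$ has column $b_k$, bound $|u_k|\le e_k^\top x$ and cost coefficient $r_k$.

**Definition 2.** A feedback law $u_k=\mu_k(t,x)$ is *admissible* if it respects the bound, is measurable in $t$, and is Lipschitz in $x\in\mathbb R_+^n$ uniformly in $t$. Laws that differ only on a null set of times are identified. An admissible profile is a feedback Nash equilibrium, or simply an *equilibrium*, if no player can lower its cost by an admissible deviation from any initial pair $(t,x)$.

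A profile is *linear* if $u_k=-K_k(t)^\top x$ with $|K_k(t)|\le e_k$. Its costs are $p_i(t)^\top x$, where

$$-\dot p_i=s_i+A^\top p_i-\sum_{k\in\mathcal I_i}K_k\varphi_k-\sum_{k\notin\mathcal I_i}K_k\,b_k^\top p_i,\qquad p_i(T)=0. \tag{3}$$

Here $\varphi_k=r_k+b_k^\top p_i$, for $k\in\mathcal I_i$, are the *input gradients*. A linear equilibrium has *isolated switching* if its input gradients have finitely many zeros in $[0,T]$.

The sufficiency in part (a) below is the verification argument of [1]. Part (b) will exclude nonlinear equilibria.

**Lemma 2.** *Suppose Assumption 1 holds.*

*(a) A linear profile is an equilibrium if and only if, for every $k$ and almost every $t$,*

$$\varphi_k(t)K_k(t)=|\varphi_k(t)|\,e_k. \tag{4}$$

*(b) Let $K$ be a linear equilibrium. Suppose that on $[t_1,T]$ its input gradients have finitely many zeros, and gradients of different players never vanish simultaneously. Then every equilibrium, linear or not, coincides with $K$ on $[t_1,T]$.*

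*Proof.* For an admissible profile $\mu$, put $d_k(t,x)=\mu_k(t,x)+K_k(t)^\top x$. Differentiating $p_i^\top x$ along its trajectory and using (3) gives

$$C_i(t,x;\mu)=p_i(t)^\top x+\int_t^T\Big(\sum_{k\in\mathcal I_i}\varphi_kd_k+\sum_{k\notin\mathcal I_i}(b_k^\top p_i)\,d_k\Big)dt'. \tag{5}$$

(a) Under (4) we have $\varphi_kd_k=|\varphi_k||d_k|$, so no unilateral deviation is profitable.

Suppose instead that (4) fails for player $i$ on a set of positive measure. Let that player use the gain $\operatorname{sign}(\varphi_k)e_k$ wherever $\varphi_k\ne0$, starting from $x(0)=\mathbf 1$. The state stays strictly positive, and

$$\varphi_kd_k=-\big(|\varphi_k|e_k-\varphi_kK_k\big)^\top x\le0.$$

For some $k$ the inequality is strict on a set of positive measure. By (5), the deviation is profitable.

(b) Let $\mu$ be an equilibrium, and let $t_0\in[t_1,T]$ be minimal such that $\mu$ coincides with $K$ on $[t_0,T]$. Suppose $t_0>t_1$. For one player, say player 1, all gradients satisfy $|\varphi_k|\ge c$ on an interval $[t_0-\Delta,t_0]\subset[t_1,T]$.

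Start from $(t,x)$ with $t$ in this interval. Let $\tilde x$ be the trajectory of $\mu$, and let $\hat x$ be the trajectory when player 1 deviates to its law in $K$. Put

$$\mathcal D=\int_t^{t_0}\sum_{k\in\mathcal I_1}|d_k(t',\tilde x(t'))|\,dt'.$$

Each $d_k$ is Lipschitz in $x$, so Grönwall's inequality gives $\|\tilde x-\hat x\|\le\bar c\,\mathcal D$ on $[t,t_0]$. By (5), the deviation lowers the cost of player 1 by at least $(c-\bar c\Delta)\mathcal D$. The constants do not depend on $(t,x)$ or on small $\Delta$. Hence $\mathcal D=0$ when $\Delta$ is small.

Apply this to all rational pairs $(t,x)$. For almost every $t'\in(t_0-\Delta,t_0)$ and each $k\in\mathcal I_1$, the function $d_k(t',\cdot)$ vanishes at every point reached from a rational pair with $t_0-\Delta<t<t'$. Letting $t\uparrow t'$ shows that these points are dense in $\mathbb R_+^n$. Thus player 1 follows $K$ on the interval.

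Now (5) and the equilibrium condition for player 2 give $\int\sum_{k\in\mathcal I_2}|\varphi_k||d_k|=0$ along all these trajectories. The gradients are nonzero almost everywhere, so the same density argument shows that player 2 follows $K$ as well. This contradicts the choice of $t_0$. ∎

## IV. Main Results

### A. Relay systems as games

The following construction represents each relay by two inputs. Their effects cancel in the equation of their owner and add up in the equation of the opponent.

**Lemma 3.** *For every relay system there are a rational conservative plant satisfying Assumption 1 and a rational $\gamma>0$ with the following property. Set $T=2$ and*

$$\Theta(\tau)=\frac{\exp(\gamma\tau)-1-\gamma\tau}{\gamma^2}\ \ge\ \frac{\tau^2}{2}.$$

*Each variable $y_j$ is represented by two states $j,\bar j$. From a rational $y^0$ one can compute rational costs satisfying Assumption 2 such that*

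$$y_j(\Theta(\tau))=\exp(\gamma\tau)\big(y_j^0+p_{i,j}(T-\tau)-p_{i,\bar j}(T-\tau)\big),\qquad j\text{ on side }i, \tag{6}$$

*maps the linear equilibria onto the solutions of (1) on $[0,\Theta(T)]$ with $y(0)=y^0$. Each relay $k$ on side $i$ corresponds to two inputs of player $i$, whose gradients at time $T-\tau$ equal*

$$\exp(-\gamma\tau)\,g_k^\top y(\Theta(\tau)).$$

*All other gradients are positive. The costs are bounded when $y^0$ ranges over a bounded set.*

*Proof.* Add to each side a variable constantly equal to 1 and a relay reading it. The vector of this relay is half the sum of the original $v_k$ of its side. Then halve the original $v_k$. Since $H=(1+\operatorname{Sign})/2$, the system becomes

$$\dot y_j=\sum_kv_{kj}\sigma_{kj},\qquad \sigma_{kj}\in\operatorname{Sign}(g_k^\top y). \tag{7}$$

Let $d$ now denote its dimension. Adjoin two auxiliary coordinates $\ell_1,\ell_2$, in which all $g_k$, $v_k$ and $y^0$ are zero. Put $n=2(d+2)$ and $P=[\,I\ \ {-I}\,]$. For $w\in\mathbb R^{d+2}$ write $w^\sharp=(w_+,(-w)_+)$, so that $w^\sharp\ge0$ and $Pw^\sharp=w$.

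Let $i'$ denote the opponent of $i$. For each relay $k$ on side $i$, give player $i$ two inputs $k^\pm$ with

$$b_{k^\pm}=P^\top(g_k\pm\delta_{\ell_{i'}}),\qquad e_{k^\pm}=(\mp v_k/2)^\sharp,\qquad r_{k^\pm}=g_k^\top y^0.$$

Writing $y^0_{(i)}$ for the side-$i$ part of $y^0$, set

$$A=\gamma\Big(\frac{\mathbf 1\mathbf 1^\top}{n}-I\Big),\qquad s_i=\big(\delta_{\ell_i}-\gamma y^0_{(i)}\big)^\sharp+\bar s\,\mathbf 1.$$

Since $P\mathbf 1=0$, the plant is conservative and $PA^\top=-\gamma P$. Assumption 1 holds for large $\gamma$, and Assumption 2 for large $\bar s$. The plant does not depend on $y^0$.

Consider a linear equilibrium and put $\pi_i(\tau)=Pp_i(T-\tau)$. By (3) and (4),

$$\pi_i'=\delta_{\ell_i}-\gamma y^0_{(i)}-\gamma\pi_i-\sum_{k\in\mathcal I_i}|\varphi_k|Pe_k-\sum_{k\in\mathcal I_{i'}}(b_k^\top p_i)PK_k,\qquad \pi_i(0)=0. \tag{8}$$

We solve (8) one group of coordinates at a time.

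*Auxiliary coordinates.* The vectors $Pe_k$ and $PK_k$ vanish there. Hence

$$\pi_{i,\ell_{i'}}=0,\qquad \pi_{i,\ell_i}=\lambda(\tau):=\frac{1-\exp(-\gamma\tau)}{\gamma}.$$

The two inputs $k^\pm$ of player $i$ therefore have the same gradient $g_k^\top(y^0+\pi_i)$. Since $P(e_{k^+}+e_{k^-})=0$, the first sum in (8) vanishes.

*Coordinates on side $i'$.* The second sum is supported on side $i$. These coordinates therefore satisfy $\pi'=-\gamma\pi$ and vanish. It follows that $b_{k^\pm}^\top p_i=\pm\lambda$ for every relay $k$ on side $i'$.

*Coordinates $j$ on side $i$.* For a relay $k$ on side $i'$, the gain bound and (4) say precisely that

$$(PK_{k^\pm})_j=\mp\sigma_{kj}^\pm v_{kj}/2,\qquad \sigma^\pm_{kj}\in\operatorname{Sign}(\varphi_{k^\pm}).$$

Consequently

$$(y_j^0+\pi_{i,j})'=-\gamma(y_j^0+\pi_{i,j})+\lambda\sum_kv_{kj}\frac{\sigma^+_{kj}+\sigma^-_{kj}}2.$$

Because $\Theta'=\exp(\gamma\tau)\lambda$, the function (6) solves (7), and the gradients are as stated.

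Conversely, take a solution of (7). On the states $j,\bar j$, define $K_{k^\pm}(T-\tau)$ to be $\sigma_{kj}(\Theta(\tau))e_{k^\pm}$. Define $\pi_i$ by (6) and the values found above. The same calculation shows that $\pi_i$ solves the image under $P$ of the linear equation (3) for these gains. That image is a closed linear equation for $Pp_i$, so $\pi_i(\tau)=Pp_i(T-\tau)$. Thus (4) holds, and Lemma 2(a) applies. ∎

### B. Infinite computations in finite time

Let $S(\theta)=(1+\theta)/2$. *Period* $\nu$ is the interval

$$S^\nu([0,1/2])=[1-2^{-\nu},\,1-2^{-\nu-1}].$$

A *grid* is an increasing sequence $(\theta_j)_{j\in\mathbb Z}$ of rationals below 1 with $\theta_{j+L}=S(\theta_j)$, where $L\ge6$ is even.

A *waveform* on side 1 is a continuous function $w$ with $w\circ S=w/2$ that is rational at the odd-indexed grid points and affine between them. Waveforms on side 2 use the even-indexed points.

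**Lemma 4.** *For every grid there is a relay system, called its clock, with a regular solution on $[0,1)$ and the following properties.*

*(a) Its relays are indexed by $j\in\mathbb Z_L$, with even $j$ on side 1 and odd $j$ on side 2. The switching function of relay $j$ is a waveform. It is positive on the intervals $(\theta_l,\theta_{l+2})$ with $l\equiv j \pmod L$, zero at their endpoints, and negative elsewhere.*

*(b) The clock can supply any $S$-invariant rational step function with jumps only at odd grid points as a velocity on side 1. The same holds for even grid points and side 2. In particular, any waveform can be added as a variable.*

*Proof.* For $0\le j<L$, define a waveform $w_j$ on the side of relay $j$ as follows. Put $w_j(\theta_{j+1})=1$. At $\theta_{j-1}$ and $\theta_{j+3}$, choose the negative values that make it vanish at $\theta_j$ and $\theta_{j+2}$. Put $w_j=-1$ at $\theta_{j+5},\dots,\theta_{j+L-3}$, and extend by $w_j\circ S=w_j/2$. Let relay $j$ read $w_j$. The signs are then as in (a).

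The on-intervals of the side-2 relays are exactly the intervals between consecutive odd grid points. Every step function in (b) is therefore a rational combination of the states of these relays. The other side is symmetric.

The derivative of a waveform is such a step function. We can thus choose the vectors $v_k$ so that the $w_j$ themselves solve (1). The solution is regular, because the two sides vanish at grid points of opposite parity. ∎

Next we use a clock to update data variables, called *registers*. A *shear* adds to the registers of one side a finite sum of terms $v(g^\top y)_+$, where $v,g$ are rational and each $g$ reads only registers of the other side. A *program* is a finite list of shears, repeated in passes $\nu=0,1,\dots$.

**Lemma 5.** *Consider a program and a family of initial register values. Suppose that the registers are bounded by $\bar c\,2^{-\nu}$ during pass $\nu$, uniformly over the family, and that no argument $g^\top y$ is zero when evaluated.*

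*Then there is a relay system consisting of the registers, a clock with $\theta_0=0$, some waveforms, and one further relay, called a pulse, for each term. For every initial value in the family it has a regular solution on $[0,1)$ such that:*

*(a) $\|y(\theta)\|\le\bar c(1-\theta)$.*

*(b) Pass $\nu$ is executed in period $\nu$, each shear in its own closed window. The windows are disjoint and interior to the period, and $S$ maps them to those of the next period.*

*(c) In its window, a pulse is on for time $2\varepsilon(g^\top y)_+$. Outside its windows, its switching function is at most $-c(1-\theta)$.*

*The windows, the constants $c,\bar c$, the rational $\varepsilon>0$, and the initial values of the non-register variables are common to the whole family.*

*Proof.* Take $L$ large and $\theta_j=j/(2L)$ for $0\le j\le L$. Assign increasing indices $m\in[3,L-3]$ to the shears, with $m$ odd if the shear reads side 1 and even otherwise. Its window in period 0 is $|\theta-\theta_m|\le1/(5L)$.

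On the side read by the shear, add a waveform $\psi$ equal to $-|\theta-\theta_m|$ on $[\theta_{m-2},\theta_{m+2}]$ and negative on the rest of period 0. For some $c>0$, we have $\psi\le-2c(1-\theta)$ outside the interiors of the windows of this shear. Represent the term $v(g^\top y)_+$ by a relay with

$$\text{switching function }\ \psi+\varepsilon g^\top y,\qquad\text{vector }\ v/(2\varepsilon).$$

Define a candidate trajectory by turning this relay on in period $\nu$ exactly when

$$|\theta-S^\nu(\theta_m)|<\varepsilon(g^\top y)_+,$$

where $y$ is the register value prescribed by the program. For small $\varepsilon$ this interval lies inside the window. The pulse moves the registers by exactly $v(g^\top y)_+$. Hence the registers along the candidate are bounded by $\bar c(1-\theta)$, with $\bar c$ independent of $\varepsilon$.

Decrease $\varepsilon$ until $\varepsilon|g^\top y(\theta)|\le c(1-\theta)$ for all terms and all times. Each pulse then obeys the bound in (c) outside its windows. Inside its window, the registers it reads are constant, so its switching function is positive exactly on the prescribed interval. The candidate is therefore a solution.

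Since $g^\top y\ne0$, a pulse has either no zeros in its window or two zeros different from the center. No clock relay and no pulse of the opposite side vanishes at those times. The solution is thus regular. ∎

**Lemma 6.** *There is a system $\Sigma$ as in Lemma 5 with initial values $y^{\mathcal M}+2^{-a}\delta_*$, $a\in\mathbb N$, where $y^{\mathcal M}$ is rational and $*$ is a side-1 register. It has two side-1 pulses $R_\pm$ with the following property. If $\mathcal M$ on input $a$ is in the answer state $\pm$ after $\nu$ steps, then $R_\pm$ is on for time $2\varepsilon2^{-\nu}$ in the first window of period $\nu$. Otherwise $R_\pm$ is off throughout that period.*

*Proof.* Number the branches of the instructions by $\beta=1,\dots,\bar\beta$, with one branch for each increment and two for each test. Encode the state $q$ and the counters $m_1,\dots,m_D$ by

$$\zeta=(1,\ q,\ 2^{-m_1},\dots,2^{-m_D},\ \eta).$$

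The last coordinate records the history. It starts at zero, and branch $\beta$ replaces it by $(\eta+2\beta)/(2\bar\beta+2)$. Thus $0\le\eta<1$.

Branch $\beta$ acts by an invertible rational linear map $\Phi_\beta$. This map adds a multiple of the first coordinate to $q$, multiplies one counter coordinate by $1/2$, $1$ or $2$, and updates $\eta$. Let $\zeta_\nu$ be the encoding after $\nu$ steps.

The next branch and the previous branch are identified by the following tests.

| Event | Linear form | Interval |
|---|---|---|
| Next branch is the increment at $q_0$ | $q$ | $(q_0-\frac12,\ q_0+\frac12)$ |
| Next branch is the zero branch at $q_0$, testing $m_l$ | $2q+2^{-m_l}$ | $(2q_0+\frac34,\ 2q_0+\frac32)$ |
| Next branch is the nonzero branch of that test | $2q+2^{-m_l}$ | $(2q_0-\frac12,\ 2q_0+\frac34)$ |
| Previous branch was $\beta$ | $(2\bar\beta+2)\eta$ | $(2\beta-\frac12,\ 2\beta+\frac32)$ |

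On every run, each form stays at distance at least $1/4$ from the endpoints of its interval.

Multiply each $\Phi_\beta$, or each $\Phi_\beta^{-1}$, by the indicator of its test and sum over $\beta$. An interval indicator is a difference of two half-line indicators. So the maps $\zeta_\nu\mapsto\zeta_{\nu+1}$ and $\zeta_{\nu+1}\mapsto\zeta_\nu$ are finite sums of terms

$$v\,(f^\top\zeta)\,1_{\{g^\top\zeta>0\}},\qquad |g^\top\zeta|\ge1/4\ \text{ on all runs}.$$

The identity map has this form too, with $g$ reading the first coordinate. The encodings are bounded, so for a large integer $\Gamma$,

$$(f^\top\zeta)\,1_{\{g^\top\zeta>0\}}=(\Gamma g^\top\zeta+f^\top\zeta)_+-(\Gamma g^\top\zeta)_+$$

on all runs, and neither argument on the right vanishes. We obtain positively homogeneous maps $F,G$, of the form allowed in a shear, with $F(\zeta_\nu)=\zeta_{\nu+1}$ and $G(\zeta_{\nu+1})=\zeta_\nu$.

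Take register vectors $Y$ on side 1 and $Z$ on side 2, and the program

$$Z\leftarrow Z+\tfrac12F(Y),\qquad Y\leftarrow Y+Z-2G(Z),\qquad Z\leftarrow Z-Y.$$

The linear terms are written using the above representation of the identity. One pass takes $(Y,Z)=(2^{-\nu}\zeta_\nu,0)$ to $(2^{-\nu-1}\zeta_{\nu+1},0)$.

Finally, add to the first shear two terms with $v=0$ whose forms take the values $2q-2Q+1$ and $3-2q$ on $\zeta$. These values are odd integers. The first equals 1 when $q=Q$, the second equals 1 when $q=1$, and otherwise they are negative. Apply Lemma 5, and let $R_+,R_-$ be the pulses of these two terms. ∎

### C. Undecidability

For an equilibrium $\mu$, let $V(\mu)\in\mathbb R^n$ have entries $C_1(0,\delta_j;\mu)$. For a linear equilibrium, $V=p_1(0)$.

**Theorem 7.** *There is a computable sequence of rational two-player games $\mathcal G_a$, $a\in\mathbb N$, with horizon $T=2$, one common conservative plant and uniformly bounded cost coefficients, and there are two states $j,\bar j$, such that the following hold.*

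*(i) If $\mathcal M$ answers $\pm$ on $a$, then $\mathcal G_a$ has exactly one equilibrium among all admissible profiles. It is linear and has isolated switching. Its number of switching times is at least the number of steps $\mathcal M$ takes to answer, and $\pm(V_j-V_{\bar j})\ge3$.*

*(ii) If $\mathcal M$ does not answer on $a$, then $\mathcal G_a$ has a continuum of linear equilibria with distinct vectors $V$. There is $t^*\in(0,T)$ such that all equilibria coincide on $(t^*,T]$, are linear there, and have switching times accumulating at $t^*$.*

*Proof.* We attach to $\Sigma$ a device that stops the clock when an answer appears.

*Construction.* Choose a rational time $\theta^\circ$ in period 0 that is later than the first window, lies in no window, and is not a grid point.

Add three variables on side 2. The first is $\omega$, with $\omega(0)=1$ and velocity equal to minus the sum of the states of the side-1 clock relays. Thus $\omega=1-\theta$ while the clock runs, and $\omega$ can never increase. The other two start at zero and satisfy

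$$\dot O_\pm=h(R_\pm)/(2\varepsilon).$$

Add side-2 relays $\Lambda_\pm$ with switching functions $O_\pm-\omega/(1-\theta^\circ)$. They drive two new side-1 variables, also starting at zero:

$$\dot\kappa=\Gamma\big(h(\Lambda_+)+h(\Lambda_-)\big),\qquad \dot z=h(\Lambda_+)-h(\Lambda_-).$$

Subtract $\kappa$ from every side-1 switching function. The integer $\Gamma$ is chosen below, independently of $a$.

Let $\mathcal G_a$ be the game given by Lemma 3, and let $j,\bar j$ represent $z$. Multiply all costs by a fixed integer at least $3\exp(2\gamma)$. This does not change the equilibria.

*Case (i).* Suppose the answer is $+$ and first appears after $\nu$ steps. The other sign is symmetric. As long as both $\Lambda_\pm$ are off, $\Sigma$ runs undisturbed. The variable $O_+$ rises from zero to $2^{-\nu}$ in the first window of period $\nu$, while $O_-=0$. So the switching function of $\Lambda_+$ first vanishes at $\theta^\dagger=S^\nu(\theta^\circ)$.

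At $\theta^\dagger$, every other switching function has modulus between $c2^{-\nu}$ and $\bar c\,2^{-\nu}$, with constants independent of $\nu$, $a$ and $\Gamma$. For the clock this follows from self-similarity, and for the pulses from Lemma 5. For $\Lambda_-$ the value is $-2^{-\nu}$.

Let $\bar v$ bound the rate of change of every switching function, for arbitrary relay states, when the term $-\kappa$ is omitted. This bound does not depend on $\Gamma$. Choose $\Gamma>\bar v$ so large that

$$\frac{\bar v\,\bar c}{\Gamma-\bar v}<c. \tag{9}$$

Continue the trajectory by holding $\Lambda_+$ on and holding every other side-2 relay in its state at $\theta^\dagger$. The side-1 switching functions then decrease at rate at least $\Gamma-\bar v$. Each has at most one further zero, and all are negative after a further time $\bar c\,2^{-\nu}/(\Gamma-\bar v)$. From then on, the side-2 variables are constant.

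By (9), no side-2 switching function other than that of $\Lambda_+$ reaches zero. The function of $\Lambda_+$ is nondecreasing. It becomes positive immediately, because a side-1 clock relay is on at $\theta^\dagger$. The held states are therefore correct. We have obtained a regular solution on $[0,\infty)$ whose switching functions have finitely many zeros in total.

Lemma 3 gives a linear equilibrium with isolated switching, and Lemma 2(b) shows that it is the only equilibrium. The clock switches in each of the first $\nu$ periods. Finally,

$$z(\Theta(2))=\Theta(2)-\theta^\dagger\ge1,$$

so (6) and the scaling of the costs give $V_j-V_{\bar j}\ge3$.

*Case (ii).* Both $\Lambda_\pm$ stay off on $[0,1)$. The solution is regular there, and all variables tend to zero as $\theta\to1$.

For any $\chi\in[0,1]$, continue past $\theta=1$ with $h(\Lambda_+)=\chi$ and all other selections equal to zero. The side-2 variables remain zero, and every side-1 switching function equals $-\kappa\le0$. This is a solution of (1), with $z=\chi(\theta-1)$. By Lemma 3, these solutions give linear equilibria with distinct $V$.

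Define $t^*$ by $\Theta(T-t^*)=1$. Lemma 2(b) applies on $[t_1,T]$ for every $t_1>t^*$. Every equilibrium therefore follows the clock on $(t^*,T]$, and its switching times accumulate at $t^*$. ∎

**Corollary 8.** *The following hold for rational two-player games, even with the plant of Theorem 7, $T=2$ and bounded cost coefficients.*

*(a) It is undecidable whether the equilibrium is unique, either among linear profiles or among all admissible profiles.*

*(b) It is undecidable whether there is a linear equilibrium with isolated switching.*

*(c) No algorithm returns, for every game that has an equilibrium, a rational vector within distance 1 in the maximum norm of $V(\mu)$ for some equilibrium $\mu$.*

*(d) No total computable function of the data bounds the number of switching times in all games whose equilibrium is unique and has isolated switching.*

*Proof.* Each property in (a) and (b) holds for $\mathcal G_a$ exactly when $\mathcal M$ answers on $a$.

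Every $\mathcal G_a$ has an equilibrium. Given an algorithm as in (c), comparing entries $j$ and $\bar j$ of its output would define a total computable function agreeing with $\mathcal M$. This contradicts (D).

A bound as in (d) would let us decide whether $\mathcal M$ answers by running it for that many steps. ∎

**Remark 1.** Two players are necessary. With one player, (3) and (4) reduce to

$$-\dot p=s+A^\top p-E^\top|r+B^\top p|.$$

This equation is globally Lipschitz, so Euler's method has a computable error bound.

**Remark 2.** Small regret can be computed. Integrate (3) backward, resetting $K_k=\pm e_k$ according to the sign of $\varphi_k$ only at multiples of a step $\Delta$. Either sign is allowed when $|\varphi_k|\le\Delta$. The gradients are Lipschitz in time, so (4) holds up to $O(\Delta)$. By (5), no deviation gains more than $O(\Delta)\|x\|$.

Corollary 8(c) says that no computable choice of $\Delta$ always brings the resulting costs near those of an exact equilibrium. The same obstruction applies to any other scheme, including the backward Euler method of [1]. For finite strategic-form games, the gap between these two notions of approximation is one of complexity [20]. Here it is one of computability.

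### D. A game with no computable linear equilibrium

Corollary 8 rules out one algorithm for all games. It leaves open that each game might have an equilibrium computed by an algorithm of its own. For linear equilibria this also fails.

**Theorem 9.** *There is a rational two-player game, with a conservative plant and $T=2$, that has linear equilibria, and in each of them the function $p_1:[0,T]\to\mathbb R^n$ is not computable.*

*Proof.* We build a relay system that, in period $\nu$, executes the whole infinite run of $\mathcal M$ on input $\nu$ and reads the result. It then erases the result by a second run.

*Step 1: the schedule.* Apply Lemma 5 to a side-2 register $U$ and a side-1 register $U'$, starting at $(U,U')=(1,0)$, with the program

$$U'\leftarrow U'+U_+,\qquad U\leftarrow U-\tfrac34U'_+,\qquad U'\leftarrow U'-4U_+.$$

At the start of period $\nu$ we have $(U,U')=(4^{-\nu},0)$. The first pulse is therefore on for a fixed rational multiple of $4^{-\nu}$.

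In the interior of period 0, after the three windows, choose four disjoint closed rational intervals of equal length $\rho$, in the order

$$J_0\ \text{(load)},\qquad J_1\ \text{(run)},\qquad J_*\ \text{(read)},\qquad J_2\ \text{(run)}.$$

Their images $J^\nu=S^\nu(J)$ have length $\rho_\nu=2^{-\nu}\rho$. For a large integer $\Gamma$, put

$$W_l(\theta)=\Gamma\operatorname{dist}\Big(\theta,\ \bigcup_{\nu\in\mathbb Z}J_l^\nu\Big),\qquad l=1,2.$$

Add two further clocks. The endpoints of all these intervals and the breakpoints of $W_1,W_2$ are odd grid points of the first clock and even grid points of the second. By Lemma 4, both sides then have $W_1,W_2$ as variables. Both sides can also receive any fixed rational velocity during the intervals $J_0^\nu$.

No other part of the system will drive these three blocks. By Lemma 1, their behavior on $[0,1)$ is uniquely determined.

*Step 2: two copies of the machine.* At any initial value $y^{\mathcal M}+2^{-a}\delta_*$ of $\Sigma$, exactly one switching function is positive, namely that of the clock relay with index $-1$. Let $\alpha>0$ be its value, which does not depend on $a$, and let $v$ be the vector of this relay. Put

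$$y^\flat=y^{\mathcal M}-\alpha v/\Gamma.$$

Add two copies $\Sigma_1,\Sigma_2$ of $\Sigma$, both starting at zero, with three modifications:

- subtract $W_l$ from every switching function of $\Sigma_l$;
- add the velocity $y^\flat$ to each copy during every $J_0^\nu$;
- let the first pulse of Step 1 add $\rho4^{-\nu}$ to the register $*$ of each copy in period $\nu$.

*Step 3: the runs are forced.* We first describe a trajectory of $\Sigma_l$ in period $\nu$, starting from zero. Its relays are off during loading, which brings it to $\rho_\nu(y^\flat+2^{-\nu}\delta_*)$.

Let $\theta_L'$ be the left endpoint of $J_l^\nu$. Just before $\theta'_L$, relay $-1$ has switching function $\rho_\nu\alpha-\Gamma(\theta'_L-\theta)$. It is therefore on for the last $\rho_\nu\alpha/\Gamma$ units of time, and it brings the state at $\theta'_L$ to

$$\rho_\nu\big(y^{\mathcal M}+2^{-\nu}\delta_*\big).$$

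On $J_l^\nu$ we have $W_l=0$, and the copy follows the solution of $\Sigma$ for input $\nu$, rescaled by $\rho_\nu$. It reaches zero at the right endpoint. It stays there, with all relays off, for the rest of the period.

We check that this is a solution. Fix a small open neighborhood of $J_l$ inside period 0 that meets no other chosen interval and no window of Step 1, and on which $W_l=\Gamma\operatorname{dist}(\cdot,J_l)$. Use its images under $S$ in later periods. For large $\Gamma$, two statements hold.

1. Outside these neighborhoods, all relays of the copy are off along the described trajectory. Indeed, $W_l\ge c\Gamma2^{-\nu}$ there, while the unmodified switching functions are at most $\bar c\,2^{-\nu}$, with constants independent of $\Gamma\ge1$.
2. Along every solution, all switching functions of the copy strictly increase in the part of the neighborhood before $J_l^\nu$, and strictly decrease in the part after it. Indeed, $|\dot W_l|=\Gamma$ there, while the unmodified functions have rates bounded independently of $\Gamma$.

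The second estimate holds for arbitrary relay states, so it also applies to the described trajectory. All switching functions except that of relay $-1$ are nonpositive at $\theta'_L$, and hence negative before $\theta'_L$. The trajectory is therefore a solution.

It is also the only one. Suppose another solution agrees with it up to some time. Outside the neighborhoods, statement 1 extends the agreement. In $J_l^\nu$ without its right endpoint, Lemma 1 does so. At the remaining times, including that endpoint, statement 2 determines the state of every relay immediately afterward from the common current value. Induction on $\nu$ gives uniqueness for both copies on $[0,1)$.

*Step 4: reading the answers.* Let $R^l_\pm$ be the answer pulses of $\Sigma_l$. Add a side-2 variable $\xi$ and a side-1 variable $z$, both starting at zero, with

$$\dot\xi=h(R^1_+)-h(R^1_-)-h(R^2_+)+h(R^2_-),\qquad \dot z\in H(\xi).$$

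These variables affect nothing else. The two runs in a period contribute opposite amounts to $\xi$, so $\xi=0$ at the start of every period. On $J_*^\nu$ it is constant. It is positive if $\mathcal M$ answers $+$ on $\nu$, negative if $\mathcal M$ answers $-$, and zero otherwise. Every solution therefore satisfies

$$\int_{J_*^\nu}\dot z\,d\theta=\begin{cases}\rho_\nu&\text{if }\mathcal M\text{ answers }+\text{ on }\nu,\\ 0&\text{if }\mathcal M\text{ answers }-\text{ on }\nu.\end{cases} \tag{10}$$

A solution exists on $[0,\infty)$. To obtain one, choose $\dot z=0$ whenever $\xi=0$. All variables except $z$ tend to zero as $\theta\to1$, and the system can remain at rest afterward. The game given by Lemma 3 thus has linear equilibria.

Suppose one of them had a computable $p_1$. Since $\Theta^{-1}$ is computable, (6) would make $z$ computable. We could then evaluate the increment in (10) within $\rho_\nu/3$ and compare the approximation with $\rho_\nu/2$. This would define a total computable function agreeing with $\mathcal M$, contrary to (D). ∎

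**Remark 3.** The equilibrium gains in this game are not computable in $L^1$ either. Rational step functions approximating them with known error would yield $p_1$, by (3) and Grönwall's inequality. The theorem concerns the whole function $p_1$, and does not assert that the single vector $p_1(0)$ is noncomputable.

### E. Markov games

In a finite continuous-time Markov game, the current state and the chosen actions determine jump rates and cost rates. The game is *turn-based* if at most one player has a choice in each state. A Markov strategy selects a mixed action as a measurable function of time and state. A profile is *Markov perfect* if no Markov deviation is profitable from any time and state.

**Corollary 10.** *Theorem 7, Corollary 8 and Theorem 9 hold for Markov perfect equilibria of two-player turn-based continuous-time Markov games with finitely many states and actions, rational rates and costs, and duration 2. Here $p_{i,j}(t)$ is the expected remaining cost of player $i$ from state $j$ at time $t$.*

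*Proof.* In the plant of Lemma 3, all inputs $k$ with $e_{kj}>0$ for a given state $j$ belong to one player. In state $j$, let that player choose a sign $\sigma_k\in\{-1,1\}$ for each such input. Define the rate from $j$ to $l\ne j$ and the cost rate of player $i$ by

$$A_{lj}-\sum_k\sigma_ke_{kj}b_{kl}\qquad\text{and}\qquad s_{ij}-\sum_{k\in\mathcal I_i}\sigma_ke_{kj}r_k.$$

The jump rates are nonnegative by Assumption 1.

A Markov profile induces the gains $K_{kj}(t)=e_{kj}\,\mathbb E[\sigma_k\mid t,j]$, and every linear profile arises in this way. Since the plant is conservative, (2) is the forward equation of the chain and (3) gives its expected costs.

The proof of necessity in Lemma 2(a) uses only linear deviations. A Markov profile is therefore Markov perfect exactly when its gains satisfy (4). Finally, gains $K_k=\pm e_k$ determine the strategies uniquely, so uniqueness transfers as well. ∎

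## V. Example: A Game in Which Every Equilibrium Switches Infinitely Often

A small clock can be checked by hand. Take six variables indexed modulo 6, with even indices on side 1, and let

$$\dot w_j\in2H(w_{j-1})-4H(w_{j+1})+5H(w_{j+3}),\qquad (w_0,\dots,w_5)(0)=(0,-1,-3,-4,0,2).$$

On $(0,1/2)$ only relays 0 and 5 are on, and the velocity is $(2,2,5,5,-4,-4)$. Hence

$$w(1/2)=\tfrac12\,(2,0,-1,-3,-4,0).$$

This is the initial value, shifted cyclically and halved. By symmetry and scaling, the motion repeats with switching times $1-2^{-m}$ and reaches zero at $\theta=1$, where it can remain. The vanishing coordinates at successive switching times have alternating parity, so the solution is regular on $[0,1)$.

Lemma 3 turns this system into a rational game with 20 states and 8 inputs per player. The game has an equilibrium. By Lemma 2(b), every equilibrium switches at all the times

$$2-\Theta^{-1}(1-2^{-m}),\qquad m\ge1.$$

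Isolated switching therefore cannot always be secured by selecting a suitable equilibrium.

## VI. Conclusions

The equilibrium equations of an LR game have only one vector of unknowns per player, yet with two players they can carry out an arbitrary computation within a fixed horizon. For Lipschitz feedback laws, uniqueness and isolated switching are undecidable, and equilibrium costs cannot be approximated on all instances. One rational game has no linear equilibrium with a computable cost-to-go function. The same conclusions hold for Markov perfect equilibria of finite turn-based Markov games in continuous time.

The constructions rely on exact cancellations and make no claim about typical data. The dimension of the plant in Theorem 7 is fixed, but we have not tried to make it small. It remains open how small it can be, whether Theorem 9 extends to nonlinear equilibria, and whether sign restrictions such as $B_i\ge0$, as in the pollution model of [1], restore computability.
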